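\documentclass[aps,pra,11pt,tightenlines,notitlepage,nofootinbib,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[2]{\left\lVert#1\right\rVert_{#2}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Fractional power laws for the optimal error exponent
of privacy amplification from biased sources}
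\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error exponent of privacy amplification under trace distance when the hash function may be tailored to an i.i.d.\ classical--quantum source. For a biased bit, at every rate between its critical rate and its entropy, we determine up to constant factors how much of the exponent is lost to arbitrary finite-dimensional quantum side information. The loss is given by a single-copy equation involving a half-quadratic hypothesis test, and the constants depend only on the bias and the rate. One deterministic hash function attains this order against all such adversaries at once. The characterisation extends to non-uniform sources on larger alphabets under an alignment condition.

Weak leakage turns out to obey fractional power laws. If $\alpha>1$ is the R\'enyi order that is optimal without side information, then revealing each bit with probability $\kappa$ costs $\Theta(\kappa^{2/(1+\alpha)})$, and imprinting it on a full-rank state with strength $\theta$ costs $\Theta(\theta^{2/\alpha})$. For small $\theta$, the optimal exponent therefore lies strictly between the exponent of the leftover hash lemma and the min-entropy converse, and it is not a maximum of smooth entropic expressions.

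For side information of any strength, we show that the min-entropy converse is not tight at any rate between the conditional min-entropy and the conditional entropy, provided that the adversary's states are invertible and linearly independent. The exact value of the optimal exponent remains open.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Privacy amplification turns a string about which an adversary holds some information into a shorter key that is nearly uniform and nearly independent of her~\cite{BBR,Renner}. Composable security requires the error to be measured in trace distance~\cite{PR}. For $n$ copies of a source $\rho_{XE}$ and a key rate $R<H(X|E)$, this error decays exponentially in $n$, and the fastest decay over all hash functions defines the reliability function. It is known to lie between
\begin{equation}\label{eq:known}
 \sE_\uparrow \coloneqq \sup_{\beta\in(1,2]}\frac{\beta-1}{\beta}\Big(\wt H^\uparrow_\beta(X|E)-R\Big)
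 \qquad\text{and}\qquad
 \sE_\downarrow \coloneqq \sup_{\beta>1}\,(\beta-1)\Big(\wt H^\downarrow_\beta(X|E)-R\Big),
\end{equation}
where $\wt H^{\uparrow}_\beta$ and $\wt H^{\downarrow}_\beta$ are the sandwiched R\'enyi conditional entropies.

The lower bound $\sE_\uparrow$ is achieved by 2-universal hashing~\cite{Hayashi13,Dupuis}. Regula and Cheng~\cite{RC} recently proved that it is the exact exponent of every $4^*$-universal family, and Cheng, Gao, Li, and Qiu~\cite{CGLQ} proved this for random binning. Both works also give 2-universal ensembles that do better for particular sources and rates. Their converses concern ensembles, and do not limit a hash function designed for the source. The upper bound $\sE_\downarrow$ comes from the smooth min-entropy and does apply to every hash function; see~\cite{Hayashi13} and~\cite[Corollary~25]{RT}.

There are reasons to expect $\sE_\downarrow$ to be the answer at high rates. Without side information it reduces to
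\begin{equation}\label{eq:E0}
 \sE_0 \coloneqq \sup_{\beta>1}\,(\beta-1)\big(H_\beta(X)-R\big),
\end{equation}
which Hayashi showed to be attained above a critical rate~\cite[Theorem~4]{Hayashi13}. With side information, and again above a critical rate, $\sE_\downarrow$ is the exact exponent under relative entropy and $\sE_\downarrow/2$ is the exact exponent under purified distance~\cite{LYH}. Regula and Cheng gave a short one-shot proof of Hayashi's achievability result. They pointed out that their inequality is known only without side information, and that a treatment of all hash functions would need other methods. Related questions about optimal codes for classical soft covering are studied in~\cite{HPW}.

We show that neither expression in~\eqref{eq:known} is the reliability function, even at high rates, and we identify the quantity that governs its response to side information.

\subsection{Summary of results}

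Let $X$ have a non-uniform distribution $p$, let $\rho_x$ be the adversary's state given $X=x$, and let $\sigma$ be her average state. Fix a rate between the critical rate of $p$ and $H(p)$, and let $\alpha$ be the maximiser in~\eqref{eq:E0}. Consider the single-copy quantity
\begin{equation}
 K(u)=\max_x\,\max\big\{\Tr A(\rho_x-\sigma)\;\big|\;-\id\le A\le\id,\ \Tr A^2\sigma\le u\big\},
\end{equation}
a two-sided version of the half-quadratic hypothesis test of~\cite{RC}. Define the \emph{leakage scale} $\gamma$ by
\begin{equation}
 K(\gamma)=\gamma^{(1+\alpha)/2}.
\end{equation}
Write $\sE_-$ and $\sE_+$ for the lower and upper limits of the exponent, optimised over all hash functions. Our main result, Theorem~\ref{thm:main}, states that for binary $X$ and any finite-dimensional side information,
\begin{equation}\label{eq:intro_main}
 \sE_0-C\gamma\;\le\;\sE_-\;\le\;\sE_+\;\le\;\sE_0-c\gamma ,
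\end{equation}
where $c,C>0$ depend only on $p$ and $R$. The lower bound holds for every alphabet. It is achieved by a seedless hash function that is built without any knowledge of the adversary's states. For larger alphabets, the upper bound requires the side information to distinguish $p$ from its tilt $p_\alpha\propto p^\alpha$ comparably well to how it distinguishes individual letters.

The bounds are most informative when the leakage is weak. If the adversary sees each letter with probability $\kappa$, the loss of exponent is of order $\kappa^{2/(1+\alpha)}$. If $\rho_x=\sigma+\theta D_x$ with $\sigma$ invertible and $\sum_xp_\alpha(x)D_x\ne0$, it is of order $|\theta|^{2/\alpha}$. The R\'enyi conditional entropies of the latter source change only by $O(\theta^2)$. It follows that $\sE_\uparrow<\sE_-\le\sE_+<\sE_\downarrow$ for small $\theta\neq0$, and that no maximum of smooth entropic expressions equals the reliability function (Corollary~\ref{cor:noformula}). This happens already for a classical bit observed through a binary channel.

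We also obtain two results for side information of any strength, which allow a uniform marginal. If the states $\rho_x$ are invertible and linearly independent, then $\sE_+<\sE_\downarrow$ for all $H^\downarrow_{\min}(X|E)<R<H(X|E)$ (Theorem~\ref{thm:generic}). If they satisfy a suitably non-degenerate linear relation, then $\sE_->\sE_\uparrow$ (Proposition~\ref{prop:dependent}).

The achievability proof gives each unusually likely string its own bin and hides it there, by choosing the rest of the bin so that all low-order marginals are correct. The mechanism is the one behind the largest possible atom of a $k$-wise independent distribution~\cite{PYY}. We implement it by duality and hypercontractivity, in the spirit of~\cite{OZ}, followed by a standard vertex rounding~\cite{LST}. The converse applies to the adversary's system a map that is not positive but happens to be positive on the states of the source. It then runs the usual min-entropy argument on the result. The map is built by Richardson extrapolation, as used in quantum error mitigation~\cite{TBG}.

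\section{Preliminaries}

\subsection{Sources, entropies, and exponents}

All spaces are finite-dimensional and logarithms are natural. A source is a state $\rho_{XE}=\sum_{x\in\X}p(x)\proj{x}\otimes\rho_x$ with normalised conditional states $\rho_x$. Without loss of generality, $p_{\min}\coloneqq\min_xp(x)>0$ and $\sigma\coloneqq\sum_xp(x)\rho_x$ is invertible. For a string $\bx\in\X^n$ we write $p(\bx)=\prod_ip(x_i)$ and $\rho_\bx=\bigotimes_i\rho_{x_i}$. The tilted distributions are $p_\beta(x)=p(x)^\beta/\sum_{x'}p(x')^\beta$, and $H_\beta(X)=H_\beta(p)=\frac{1}{1-\beta}\log\sum_xp(x)^\beta$.

For $\tau\ge0$, $\omega>0$, and $\beta\ge1$, let $\wt Q_\beta(\tau\|\omega)=\Tr\big(\omega^{\frac{1-\beta}{2\beta}}\tau\,\omega^{\frac{1-\beta}{2\beta}}\big)^\beta$~\cite{MDSFT,WWY} and $D_{\max}(\tau\|\omega)=\inf\{r\mid\tau\le e^r\omega\}$. The conditional entropies in~\eqref{eq:known} are
\begin{equation}
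 \wt H^\downarrow_\beta(X|E)=\frac{\log\wt Q_\beta(\rho_{XE}\|\id\otimes\sigma)}{1-\beta},\qquad
 \wt H^\uparrow_\beta(X|E)=\max_{\omega}\frac{\log\wt Q_\beta(\rho_{XE}\|\id\otimes\omega)}{1-\beta},
\end{equation}
with the maximum taken over states. Both are at most $H_\beta(p)$ by data processing, and both tend to $H(X|E)$ as $\beta\to1$. We put $H^\downarrow_{\min}(X|E)=-D_{\max}(\rho_{XE}\|\id\otimes\sigma)$.

Given a rate $R>0$, let $M=\lceil e^{nR}\rceil$. The error of a stochastic map $w(z|\bx)$ from $\X^n$ to the bins $\{1,\dots,M\}$ is
\begin{equation}
 \Delta(w)\coloneqq\frac12\sum_{z=1}^M\Big\|\sum_\bx w(z|\bx)\,p(\bx)\rho_\bx-\frac1M\sigma^{\otimes n}\Big\|_1 .
\end{equation}
A hash function $f$ is a deterministic such map. We set $\Delta_n\coloneqq\min_f\Delta(f)$ and
\begin{equation}
 \sE_-\coloneqq\liminf_{n\to\infty}-\frac1n\log\Delta_n,\qquad
 \sE_+\coloneqq\limsup_{n\to\infty}-\frac1n\log\Delta_n .
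\end{equation}
A family with a public seed cannot outperform its best member, so upper bounds on $\sE_+$ apply to all seeded families as well.

\subsection{Standard tools}

We will use the following known facts.

\smallskip\noindent\textbf{(F1) Large deviations.} For $0\ne\tau\ge0$ and $\omega>0$, the function $\beta\mapsto\log\wt Q_\beta(\tau\|\omega)$ is convex, with asymptotic slope $D_{\max}(\tau\|\omega)$. For $r<D_{\max}(\tau\|\omega)$,
\begin{equation}
 \lim_{j\to\infty}-\frac1j\log\Tr\big(\tau^{\otimes j}-e^{jr}\omega^{\otimes j}\big)_+=\sup_{\beta\ge1}\Big[(\beta-1)r-\log\wt Q_\beta(\tau\|\omega)\Big].
\end{equation}
The limit is due to Mosonyi and Ogawa~\cite{MO}; see~\cite[Propositions~2 and~3]{LYH}. The case $\Tr\tau\neq1$ follows by rescaling.

\smallskip\noindent\textbf{(F2) Trace inequalities.} If $\mathcal P$ is a pinching with $v$ blocks, then $\mathcal P(\tau)\ge\tau/v$ for all $\tau\ge0$~\cite{Hayashi02}. For $\tau,\tau'\ge0$ and $t\ge0$, Rotfel'd's inequality~\cite{Rotfeld} gives $\Tr(\tau+\tau'-t\id)_+\ge\Tr(\tau-t\id)_++\Tr(\tau'-t\id)_+$. For any linear map $\Lambda$, the completely bounded trace norm satisfies $\|\Lambda^{\otimes j}(Y)\|_1\le\|\Lambda\|_\diamond^j\|Y\|_1$~\cite{Watrous}.

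\smallskip\noindent\textbf{(F3) Low-degree functions.} Let $V_k\subseteq L_2(\X^n,p^{\otimes n})$ be the span of the real functions that depend on at most $k$ coordinates, and let $\Pi_k$ be the orthogonal projection onto $V_k$. By hypercontractivity~\cite[Theorem~10.22]{ODonnell}, there is $h=h(p)\ge1$ such that
\begin{equation}\label{eq:hyper}
 \|q\|_{L_2}\le h^k\|q\|_{L_1}\qquad\text{for all }q\in V_k .
\end{equation}

\smallskip
Finally, put $L_k\coloneqq(en/k)^{k/2}$ and $L_0\coloneqq1$. Within the range $0\le k\le n$ we have $\sum_{j\le k}\binom nj\le L_k^2$ and $L_k\le L_{k+1}\le\sqrt{en}\,L_k$. An orthonormal basis $1,\chi_1,\chi_2,\dots$ of $L_2(\X,p)$ satisfies $\sum_i\chi_i(x)^2\le1/p(x)$. Expanding in the product basis and using Cauchy--Schwarz gives
\begin{equation}\label{eq:eval}
 |(\Pi_kq)(\bx)|\le p_{\min}^{-k/2}L_k\,\|q\|_{L_2},\qquad \dim V_k\le|\X|^kL_k^2 .
\end{equation}

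\section{The cost of side information}

\subsection{The leakage scale}

Call the pair $(p,R)$ \textbf{\emph{admissible}} if
\begin{equation}
 H_{\min}(p)<R<H(p)\qquad\text{and}\qquad\sE_0<H(p)-R .
\end{equation}
The first condition forces $p$ to be non-uniform. It also ensures that the strictly concave function in~\eqref{eq:E0} has a unique maximiser $\alpha>1$, characterised by $R=-\sum_xp_\alpha(x)\log p(x)$. We write $a\coloneqq\alpha-1$ throughout.

The second condition is automatic when $\alpha\le2$, because then $\sE_0\le H_\alpha(p)-R$. Hence, for non-uniform $p$, every rate in $[R_{\rm crit},H(p))$ is admissible, where $R_{\rm crit}=-\sum_xp_2(x)\log p(x)$ is the critical rate of~\cite{Hayashi13,RC}.

For a Hermitian operator $D$ and $u\geq0$, define
\begin{equation}
\begin{aligned}
 K(u;D)&\coloneqq\max\big\{\Tr AD\;\big|\;-\id\le A\le\id,\ \Tr A^2\sigma\le u\big\},\\
 K(u)&\coloneqq\max_xK(u;\rho_x-\sigma).
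\end{aligned}
\end{equation}
The function $K$ is non-decreasing and at most $2$. Rescaling $A$ shows that $K(u)/\sqrt u$ is non-increasing, so that
\begin{equation}\label{eq:scaling}
 K(u')\le K(u)\max\big\{1,\sqrt{u'/u}\big\}\qquad\text{for all }u>0,\ u'\ge0 .
\end{equation}
Unless the source is a product state, $K(u)/u^{(1+\alpha)/2}$ thus decreases continuously and strictly from $\infty$ to $0$. The \textbf{\emph{leakage scale}} $\gamma\in(0,2]$ and the \textbf{\emph{alignment}} $\lambda\in[0,1]$ are defined by
\begin{equation}\label{eq:gamma}
 K(\gamma)=\gamma^{(1+\alpha)/2},\qquad
 \lambda\coloneqq\frac{K\big(\gamma;\,\sum_xp_\alpha(x)\rho_x-\sigma\big)}{K(\gamma)} .
\end{equation}
For a product source we set $\gamma=0$ and $\lambda=1$.

\begin{theorem}[Cost of side information]\label{thm:main}
Let $(p,R)$ be admissible.

\textup{(i)} There are constants $C,n_0$ and hash functions $f_n$, all depending only on $(p,R)$, such that every source with marginal $p$ satisfies
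\begin{equation}\label{eq:ach}
 \Delta(f_n)\le n^{\alpha+1}e^{-n(\sE_0-C\gamma)}\qquad\text{for all }n\ge n_0 .
\end{equation}

\textup{(ii)} For every $\lambda_0>0$ there is $c=c(p,R,\lambda_0)>0$ such that every source with marginal $p$ and alignment $\lambda\ge\lambda_0$ satisfies $\sE_+\le\sE_0-c\gamma$.

In particular, if $|\X|=2$, then~\eqref{eq:intro_main} holds for every source with marginal $p$, with constants that depend only on $(p,R)$.
\end{theorem}

The last statement follows from the first two. For a bit, all the operators $\rho_x-\sigma$ are multiples of $\rho_0-\rho_1$, so every non-product source has $\lambda=|p_\alpha(0)-p(0)|/\max_xp(x)>0$. Parts (i) and (ii) are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{remark}[Proof idea]
The following heuristic explains the definition of $\gamma$. A string of probability $\eta/M$ fills a fraction $\eta$ of its bin. The rest of the bin can be chosen so that all $k$-letter marginals agree with those of $p^{\otimes n}$ as long as $\eta\lesssim u^{k/2}$, where $u=k/n$. The first order that is left uncancelled reaches the adversary with a factor $(K(u)/u)^k$. Strings with $\eta\approx u^{k/2}$ have total probability about $e^{-n\sE_0}u^{-ak/2}$, so they contribute an error of about
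\begin{equation}
 e^{-n\sE_0}\left(\frac{K(u)}{u^{(1+\alpha)/2}}\right)^{un}.
\end{equation}
The second factor exceeds one exactly when $u<\gamma$, and its maximum is $e^{\Theta(\gamma n)}$. The min-entropy converse misses this contribution, since for weak leakage these strings are far too light to overfill a bin.
\end{remark}

\subsection{Power laws and their consequences}

\begin{corollary}[Fractional power laws]\label{cor:power}
Let $(p,R)$ be admissible, with an arbitrary alphabet.

\textup{(i)} If $\rho_x=\kappa\proj{x}+(1-\kappa)\proj{\perp}$, then $\sE_0-\sE_\pm=\Theta\big(\kappa^{2/(1+\alpha)}\big)$ as $\kappa\to0$.

\textup{(ii)} Let $\sigma$ be an invertible state. Let $D_x$ be traceless Hermitian operators with $\sum_xp(x)D_x=0$ and $\sum_xp_\alpha(x)D_x\ne0$. If $\rho_x=\sigma+\theta D_x$, then $\sE_0-\sE_\pm=\Theta\big(|\theta|^{2/\alpha}\big)$ as $\theta\to0$.
\end{corollary}
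\begin{proof}
(i) Every $-\id\le A\le\id$ that vanishes on $\ket\perp$ has $\Tr A^2\sigma\le\kappa$. For $u\ge\kappa$ the quadratic constraint is therefore inactive, and $K(u)=2\kappa(1-p_{\min})$. Thus $\gamma=[2\kappa(1-p_{\min})]^{2/(1+\alpha)}$, which is indeed at least $\kappa$. The alignment is $\lambda=\|p_\alpha-p\|_1/(2-2p_{\min})>0$.

(ii) If $u$ is below the least eigenvalue of $\sigma$, the quadratic constraint implies $-\id\le A\le\id$. Then $K(u;D)=\sqrt u\,\|D\|_\sigma$, where $\|D\|_\sigma=\max\{\Tr AD\mid A=A^\dagger,\ \Tr A^2\sigma\le1\}$ is the Bures norm. For small $\theta$ we get $\gamma=(|\theta|\max_x\|D_x\|_\sigma)^{2/\alpha}$, and $\lambda$ is a positive constant.
\end{proof}

For a bit, the condition $\sum_xp_\alpha(x)D_x\ne0$ only says that the side information is non-trivial.

\begin{corollary}[Failure of smooth entropic formulas]\label{cor:noformula}
Consider the sources of Corollary~\ref{cor:power}\textup{(ii)}. For all sufficiently small $\theta\ne0$,
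\begin{equation}
 \sE_\uparrow<\sE_-\le\sE_+<\sE_\downarrow .
\end{equation}
Moreover, neither $\sE_-$ nor $\sE_+$ can be written near $\theta=0$ as $\max_j\varphi_j(\theta)$, where the maximum is attained and runs over any family of twice differentiable functions. In particular, this excludes every formula $\max_jw_j\big(\mathbb H_j(X|E)-R\big)$ with fixed weights $w_j$ and entropies $\mathbb H_j$ that are twice differentiable at full-rank states.
\end{corollary}
\begin{proof}
By data processing, $\sE_\uparrow\le\max_{\beta\in[1,2]}\frac{\beta-1}{\beta}(H_\beta(p)-R)$. This is a constant smaller than $\sE_0$, whereas $\sE_-\to\sE_0$ as $\theta\to0$. Next, $\sE_\downarrow\ge a\big(\wt H_\alpha^\downarrow(X|E)-R\big)$. The right-hand side is smooth in $\theta$ and takes its maximal value $\sE_0$ at $\theta=0$. Hence $\sE_\downarrow\ge\sE_0-O(\theta^2)$, which exceeds $\sE_+$ because $2/\alpha<2$.

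At $\theta=0$ we have $\sE_\pm=\sE_0$, so some $\varphi=\varphi_j$ would satisfy $\varphi(0)=\sE_0$. It would also satisfy $\varphi(\pm\theta)\le\sE_0-c'|\theta|^{2/\alpha}$ for some $c'>0$. This contradicts $\varphi(\theta)+\varphi(-\theta)-2\varphi(0)=O(\theta^2)$.
\end{proof}

\section{Achievability through moment matching}\label{sec:ach}

\subsection{Attenuation of high orders}

We first quantify how strongly the side information suppresses correlations among many letters. Write
\begin{equation}
 \bigotimes_{i=1}^n\big(\sigma+s(\rho_{x_i}-\sigma)\big)=\sum_{j=0}^ns^j\rho_\bx^{(j)},\qquad
 t_k\coloneqq\max_\bx\Big\|\sum_{j>k}\rho^{(j)}_\bx\Big\|_1 .
\end{equation}
Then $\rho_\bx=\sum_j\rho^{(j)}_\bx$. Since $\sum_xp(x)(\rho_x-\sigma)=0$, the real and imaginary parts of the matrix entries of $\bx\mapsto\rho_\bx^{(j)}$ lie in $V_j$ and are orthogonal to $V_{j-1}$.

\begin{lemma}[Tail estimate]\label{lem:tail}
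For every $B\ge2$ there is $C=C(B,\alpha)$ such that, for all sources and all $0\le k\le n$,
\begin{equation}
 t_k\le e^{C\gamma n}B^{-k}L_k^{-a}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\gamma>0$, as otherwise $t_k=0$. We first claim that, for $u>0$, $D=\rho_x-\sigma$, and complex $s$ with $|s|\le u/K(u)$,
\begin{equation}\label{eq:extrap}
 \|\sigma+sD\|_1\le1+4u .
\end{equation}
Choose a unitary $U$ with $\|\sigma+sD\|_1=\operatorname{Re}\Tr U(\sigma+sD)$, and let $v=1-\operatorname{Re}\Tr U\sigma\geq 0$. Write $U-\id=2(A_1+iA_2)$ with commuting Hermitian contractions $A_1,A_2$. From $4(A_1^2+A_2^2)=2\id-U-U^\dagger$ we obtain $\Tr A_1^2\sigma\le v/2$ and $\Tr A_2^2\sigma\le v/2$. Since $D$ is traceless, $|\Tr UD|\le4K(v/2)$. By~\eqref{eq:scaling},
\begin{equation}
 \|\sigma+sD\|_1\le1-v+4\max\big\{u,\sqrt{uv/2}\big\}\le1+4u ,
\end{equation}
which proves the claim.

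Now let $1\le j\le n$ and $u=j/n$. Cauchy's estimate on the circle $|s|=u/K(u)$ gives
\begin{equation}
 \|\rho_\bx^{(j)}\|_1\le(1+4u)^n\big(K(u)/u\big)^j\le\big(e^4K(u)/u\big)^j .
\end{equation}
Put $\psi(y)=\max\{y^{\alpha/2},y^{(1+\alpha)/2}\}$, and note that $\psi(y)\le e^{\alpha y}$. Equations~\eqref{eq:scaling} and~\eqref{eq:gamma} give $K(u)/u\le u^{a/2}\psi(\gamma/u)$. With $B'=(Be^{4+a/2})^{2/\alpha}\geq 1$, it follows that
\begin{equation}
 B^jL_j^a\,\|\rho_\bx^{(j)}\|_1\le\big(Be^{4+a/2}\psi(\gamma/u)\big)^j\le\psi(B'\gamma/u)^j\le e^{\alpha B'\gamma n}.
\end{equation}
Sum over $j>k$, using $L_j\ge L_k$ and $\sum_{j>k}B^{-j}\le B^{-k}$.
\end{proof}

\subsection{Hiding the contents of a bin}

We now fix the parameters of the construction, all of which depend only on $(p,R)$. Write $H=H(p)$, choose $\ve>0$ with $\sE_0+2\ve<H-R$, and define the set of light strings
\begin{equation}
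 \T\coloneqq\big\{\bx\in\X^n\;\big|\;p(\bx)\le e^{-n(H-\ve)}\big\}.
\end{equation}
By the Chernoff bound, $p(\T^c)\le e^{-2\delta n}$ for some $\delta>0$. We decrease $\delta$ if necessary so that $\alpha\delta<\sE_0$. Let
\begin{equation}
 \ell\coloneqq\lceil\alpha/a\rceil,\qquad \Gamma\coloneqq h^\ell p_{\min}^{-1/2},\qquad k_0\coloneqq\lfloor u_0n\rfloor,
\end{equation}
where $u_0\in(0,1/\ell)$ is so small that, for all large $n$,
\begin{equation}\label{eq:k0}
 \Gamma^{k_0}L_{k_0}\le\tfrac1{12}e^{\delta n},\qquad\dim V_{k_0}\le e^{\ve n}.
\end{equation}
Finally, let $C$ be the constant of Lemma~\ref{lem:tail} for $B\coloneqq\max\{2,\ \ell^{a/2}\Gamma^\alpha,\ e^{H/u_0}\}$. For a real function $\nu$ on $\X^n$, write $\W(\nu)=\sum_\bx\nu(\bx)\rho_\bx$. Expectations in this section are taken under $p^{\otimes n}$.

The next lemma shows that a load $\eta$ can be imitated by light strings up to an error of roughly $\eta^\alpha$.

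\begin{lemma}[Imitation by light strings]\label{lem:screen}
Let $n$ be large enough in terms of $(p,R)$, and let $\nu\ge0$ be a function on $\X^n$ with $\sum_\bx\nu(\bx)=\eta$. There is a function $\xi\colon\X^n\to[-\frac12,\frac12]$, supported on $\T$, such that every source with marginal $p$ satisfies
\begin{equation}
 \norm{\W(\nu-\xi p)}{1}\le n^\alpha e^{C\gamma n}\Big(\eta^\alpha\,\mathbf 1\{\eta>3e^{-\delta n}\}+e^{-nH}\Big).
\end{equation}
\end{lemma}
\begin{proof}
If $\eta>1/4$, take $\xi=0$. The left-hand side is then $\eta\le4^a\eta^\alpha$. Otherwise, let $k$ be the largest integer in $[0,k_0]$ with $\eta\,\Gamma^kL_k\le1/4$.

For $q\in V_{\ell k}$, Cauchy--Schwarz together with~\eqref{eq:hyper} and~\eqref{eq:k0} gives
\begin{equation}
 \EE\big[|q|\mathbf 1_\T\big]\ge\big(h^{-\ell k}-e^{-\delta n}\big)\|q\|_{L_2}\ge\tfrac12h^{-\ell k}\|q\|_{L_2}.
\end{equation}
Combining this with~\eqref{eq:eval}, we find
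\begin{equation}
 \Big|\sum_\bx\nu(\bx)(\Pi_kq)(\bx)\Big|\le2\eta\,\Gamma^kL_k\;\EE\big[|q|\mathbf 1_\T\big]\le\tfrac12\EE\big[|q|\mathbf 1_\T\big].
\end{equation}
By the Hahn--Banach theorem in $L_1(\T,p^{\otimes n})$, there is a function $\xi$ supported on $\T$, with $|\xi|\le\frac12$, such that
\begin{equation}
 \EE[\xi q]=\sum_\bx\nu(\bx)(\Pi_kq)(\bx)\qquad\text{for all }q\in V_{\ell k}.
\end{equation}
The side information played no role in this choice. Applying the identity to the entries of $\rho^{(j)}_\bx$, we see that $\EE[\xi\rho^{(j)}]$ equals $\sum_\bx\nu(\bx)\rho_\bx^{(j)}$ for $j\le k$ and vanishes for $k<j\le\ell k$. Therefore
\begin{equation}\label{eq:residual}
 \norm{\W(\nu-\xi p)}{1}\le\eta\,t_k+\tfrac12t_{\ell k}.
\end{equation}

If $k=k_0$, Lemma~\ref{lem:tail} bounds this by $e^{C\gamma n}B^{-k_0}\le Be^{C\gamma n}e^{-nH}$. By~\eqref{eq:k0}, this case includes all $\eta\le3e^{-\delta n}$.

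If $k<k_0$, then the maximality of $k$ gives $(\Gamma^kL_k)^{-1}\le4\Gamma\sqrt{en}\,\eta$. Lemma~\ref{lem:tail}, the identity $L_{\ell k}=\ell^{-\ell k/2}L_k^\ell$, and the choices of $B$ and $\ell$ give
\begin{equation}
 t_k\le e^{C\gamma n}(\Gamma^kL_k)^{-a},\qquad
 t_{\ell k}\le e^{C\gamma n}\big(\ell^{a/2}/B\big)^{\ell k}L_k^{-a\ell}\le e^{C\gamma n}(\Gamma^kL_k)^{-\alpha}.
\end{equation}
Thus~\eqref{eq:residual} is at most $2(4\Gamma\sqrt{en})^\alpha e^{C\gamma n}\eta^\alpha$, which suffices for large $n$.
\end{proof}

\subsection{Construction of the hash function}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
We place the strings outside $\T$ first, then distribute $\T$ fractionally, and finally round. Throughout, $n$ is large in terms of $(p,R)$.

\emph{Step 1: the strings outside $\T$.} Call $\bx\in\T^c$ heavy if $Mp(\bx)>e^{-\delta n}$. Since $M\le2e^{nR}$,
\begin{equation}\label{eq:moment}
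 \frac1M\sum_\bx\big(Mp(\bx)\big)^\alpha\le2^ae^{-n\sE_0}.
\end{equation}
There are therefore at most $2^aMe^{-n(\sE_0-\alpha\delta)}\le M/2$ heavy strings, and we give each of them its own bin. We place the other strings of $\T^c$ in the remaining bins one at a time, always choosing a bin of least current probability.

Let $\nu_z$ equal $Mp$ on the strings placed in bin $z$, and zero elsewhere. A bin without a heavy string has load $\sum_\bx\nu_z(\bx)\le2p(\T^c)+e^{-\delta n}\le3e^{-\delta n}$.

\emph{Step 2: a fractional assignment.} Let $\xi_z$ be the function that Lemma~\ref{lem:screen} associates with $\nu_z$, and let $\bar\xi=\frac1M\sum_z\xi_z$. For $\bx\in\T$, put
\begin{equation}
 w(z|\bx)=\frac1M\big(1-\xi_z(\bx)+\bar\xi(\bx)\big).
\end{equation}
These numbers are non-negative and sum to one over $z$. On $\T^c$, let $w$ be the assignment of Step~1. Checking $\T$ and $\T^c$ separately shows that
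\begin{equation}
 Mw(z|\cdot)\,p-p=(\nu_z-\xi_zp)-\frac1M\sum_{z'}(\nu_{z'}-\xi_{z'}p).
\end{equation}
By the triangle inequality, Lemma~\ref{lem:screen}, and~\eqref{eq:moment},
\begin{equation}\label{eq:frac}
 \Delta(w)\le\frac1M\sum_z\norm{\W(\nu_z-\xi_zp)}{1}\le n^\alpha e^{C\gamma n}\big(2^ae^{-n\sE_0}+e^{-nH}\big).
\end{equation}

\emph{Step 3: rounding.} Consider the stochastic maps $w'$ that agree with $w$ on $\T^c$ and satisfy $\EE[w'(z|\cdot)q]=\EE[w(z|\cdot)q]$ for all $z$ and all $q\in V_{k_0}$. In the non-negative variables $w'(z|\bx)$ with $\bx\in\T$, they form a non-empty polytope defined by $|\T|+M\dim V_{k_0}$ equations.

Let $w'$ be a vertex, so that at most this many variables are non-zero. Each $\bx\in\T$ needs at least one non-zero variable, so at most $M\dim V_{k_0}$ strings are split among several bins. Assign each of those strings to an arbitrary bin, and call the resulting function $f_n$.

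Passing from $w$ to $w'$ leaves the contributions of $\rho^{(j)}_\bx$ with $j\le k_0$ unchanged, so it increases the error by at most $t_{k_0}$. Passing from $w'$ to $f_n$ increases it by at most the probability of the split strings. Hence
\begin{equation}
 \Delta(f_n)\le\Delta(w)+Be^{C\gamma n}e^{-nH}+2e^{-n(H-R-2\ve)}.
\end{equation}
Together with~\eqref{eq:frac} and $\sE_0<H-R-2\ve$, this gives~\eqref{eq:ach}. No step in the construction of $f_n$ used the states $\rho_x$.
\end{proof}

\section{Converse through non-positive maps}\label{sec:conv}

\subsection{A general converse bound}

The min-entropy converse relies on positivity: once a string overfills its bin, the other strings in the bin cannot undo this. The property survives any linear map that keeps the conditional states positive, whether or not the adversary could implement it. The price of using such a map is its norm.

\begin{proposition}[Converse after a linear map]\label{prop:map}
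Consider any source, any $R>0$, and any $m\ge1$. Let $\Lambda$ be a linear map on the operators of $E^{\otimes m}$ such that the operators $\tau_\bx\coloneqq p(\bx)\Lambda(\rho_\bx)$, $\bx\in\X^m$, are positive semidefinite and not all zero. Let $\omega>0$ satisfy $\sum_\bx\tau_\bx\le\omega$, and define
\begin{equation}
 \Phi(\beta)\coloneqq-\log\sum_{\bx\in\X^m}\wt Q_\beta(\tau_\bx\|\omega)-(\beta-1)mR .
\end{equation}
If $\Phi(\beta_-)<\Phi(\beta_0)$ and $\Phi(\beta_+)<\Phi(\beta_0)$ for some $1\le\beta_-<\beta_0<\beta_+$, then
\begin{equation}
 m\,\sE_+\le\log\|\Lambda\|_\diamond+\max_{\beta\in[\beta_-,\beta_+]}\Phi(\beta).
\end{equation}
\end{proposition}
\begin{proof}
Let $j=\lceil n/m\rceil$. A hash function $f$ on $n$ letters can be regarded as a function of $mj$ letters that ignores the extra ones, and this does not change its error. For $\bx\in\X^{mj}$, let $\tau_\bx$ be the tensor product over the $j$ blocks. Put $\Omega=\omega^{\otimes j}$, so that $\sum_\bx\tau_\bx\le\Omega$. Let $\mathcal P$ be the pinching onto the eigenspaces of $\Omega$, whose number $v$ is polynomial in $j$. Then
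\begin{equation}\label{eq:chain}
\begin{aligned}
 2\|\Lambda\|_\diamond^j\,\Delta(f)
 &\ge\sum_z\Tr\Big(\sum_{\bx:f(\bx)=z}\mathcal P(\tau_\bx)-\frac\Omega M\Big)_+\\
 &\ge\sum_\bx\Tr\Big(\mathcal P(\tau_\bx)-\frac\Omega M\Big)_+
 \;\ge\;\frac1v\sum_\bx\Tr\Big(\tau_\bx-\frac vM\Omega\Big)_+ .
\end{aligned}
\end{equation}
The first inequality applies $\mathcal P\circ\Lambda^{\otimes j}$ to each bin and uses the monotonicity of $\Tr(\cdot)_+$. The second is Rotfel'd's inequality in each eigenspace of $\Omega$. The third is the pinching inequality.

Let $\tau=\sum_{\bx\in\X^m}\proj\bx\otimes\tau_\bx$ and $r=-mR+\ve$. For small $\ve>0$, the concave function
\begin{equation}
 \Phi(\beta)+\ve(\beta-1)=(\beta-1)r-\log\wt Q_\beta(\tau\|\id\otimes\omega)
\end{equation}
is still smaller at $\beta_\pm$ than at $\beta_0$. Its supremum over $\beta\ge1$ is therefore attained in $[\beta_-,\beta_+]$, and its asymptotic slope $r-D_{\max}(\tau\|\id\otimes\omega)$ is negative. For large $j$ we have $v/M\le e^{jr}$, so the last sum in~\eqref{eq:chain} is at least $\Tr(\tau^{\otimes j}-e^{jr}(\id\otimes\omega)^{\otimes j})_+$. Apply (F1) and let $\ve\to0$.
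\end{proof}

With $m=1$ and the identity map, this is the known bound $\sE_+\le\sE_\downarrow$. To improve on it, we will multiply the probability of each block by the square of a centred empirical mean. This reduces the total weight by a factor of order $m$, but changes the weight of the atypical blocks that dominate the error only by a constant factor.

\subsection{Evaluating a square on the adversary's system}

Let $(p,R)$ be admissible and $\gamma>0$. Let $A_0$ be an optimiser in the numerator of $\lambda$ in~\eqref{eq:gamma}, and put
\begin{equation}
 g(x)\coloneqq\frac{\Tr A_0(\rho_x-\sigma)}{K(\gamma)},\qquad \bar g(\bx)\coloneqq\frac1m\sum_{i=1}^mg(x_i).
\end{equation}
Then $|g|\le1$, $\EE_p\,g=0$, and $\EE_{p_\alpha}g=\lambda$.

\begin{lemma}[Square test]\label{lem:square}
For every $\ve>0$ there is $S=S(\alpha,\ve)$ such that, for every integer $m\ge S/\gamma$, some Hermitian operator $\phi$ on $E^{\otimes m}$ satisfies
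\begin{equation}
 \|\phi\|_\infty\le\ve\,m^a,\qquad
 \bar g(\bx)^2\le\Tr\phi\rho_\bx\le\bar g(\bx)^2+\frac3m\quad\text{for all }\bx\in\X^m .
\end{equation}
\end{lemma}
\begin{proof}
Fix an integer $J\ge2$ with $a(J-1)>2$. Since Vandermonde matrices are invertible, there are real numbers $y_0,\dots,y_J$ with $\sum_ly_l(l/J)^j=\delta_{j,2}$ for $0\le j\le J$. Put $Y=\sum_l|y_l|$, choose $T\ge1$ with $(4eY+1)/T^2\le\ve$, and set
\begin{equation}
 b\coloneqq Tm^{-a/2},\qquad\zeta\coloneqq2T(m\gamma)^{-(1+\alpha)/2}.
\end{equation}
We have $m\gamma\ge S$, and $m\ge S/2$ because $\gamma\le2$. We can therefore choose $S$ so large that
\begin{equation}\label{eq:S}
 \zeta\le\frac12,\qquad\zeta^2\gamma\le\frac1m,\qquad b\le\frac12,\qquad16Y(2b)^{J-1}\le\frac1m .
\end{equation}

Let $A'=\frac12\big(A_0-(\Tr A_0\sigma)\id\big)$ and $A=\zeta A'$. Then $\|A'\|_\infty\le1$ and $\Tr A'^2\sigma\le\gamma$, so $\Tr A^2\sigma\le1/m$. By~\eqref{eq:gamma}, $\zeta K(\gamma)=2b/m$, and hence $\Tr A\rho_x=\frac bmg(x)$. The operators $\pm A'^2$ are also feasible for $K(\gamma)$. Consequently, $\Tr A^2(\rho_x-\sigma)=\frac bmg_2(x)$ for a real function with $|g_2|\le2\zeta\le1$.

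For $s\in[0,1]$ and $t\in\{0,\pm1\}$, define
\begin{equation}
 B_{s,t}\coloneqq\id+s\big(itA-A^2\big)+s(\Tr A^2\sigma)\id .
\end{equation}
For $y\in[-1,1]$ we have $|1-sy^2+isty|^2\le1-2sy^2+2s^2y^2\le1$. Thus $\|B_{s,t}\|_\infty\le1+1/m$, and the Hermitian operator
\begin{equation}
 \Psi(s)\coloneqq2B_{s,0}^{\otimes m}-B_{s,1}^{\otimes m}-B_{s,-1}^{\otimes m}
\end{equation}
has norm at most $4e$. Since $\Tr B_{s,t}\rho_x=1+\frac{sb}m\big(itg(x)-g_2(x)\big)$, we can expand $\Tr\Psi(s)\rho_\bx=\sum_js^jc_j(\bx)$ with $|c_j(\bx)|\le4(2b)^j/j!$. In the coefficient of $s^2$, all terms involving $g_2$ cancel, leaving
\begin{equation}
 c_2(\bx)=\frac{b^2}{m^2}\sum_{i\ne i'}g(x_i)g(x_{i'})=b^2\Big(\bar g(\bx)^2-\frac1{m^2}\sum_ig(x_i)^2\Big).
\end{equation}

Now take
\begin{equation}
 \phi\coloneqq\frac1{b^2}\sum_{l=0}^Jy_l\Psi(l/J)+\frac2m\id .
\end{equation}
Its norm is at most $(4eY+1)/b^2\le\ve m^a$. By the choice of the $y_l$, the value $\Tr\phi\rho_\bx$ differs from $c_2(\bx)/b^2+2/m$ by at most
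\begin{equation}
 \frac{4Y}{b^2}\sum_{j>J}\frac{(2b)^j}{j!}\le16Y(2b)^{J-1}\le\frac1m .
\end{equation}
As $0\le m^{-2}\sum_ig(x_i)^2\le1/m$, both claimed inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
For a product source, $\sE_+\le\sE_\downarrow=\sE_0$, so assume that $\gamma>0$. Take $\phi$ from Lemma~\ref{lem:square}, with $\ve$ and $m\ge3$ to be fixed below, and put $F(\bx)=\Tr\phi\rho_\bx$. Then $0\le F\le2$ and $\EE_{p^{\otimes m}}F\le4/m$.

We apply Proposition~\ref{prop:map} to the scalar-valued map $\Lambda=\Tr[\phi\,\cdot\,]$, for which $\|\Lambda\|_\diamond=\|\phi\|_\infty$, with $\omega=4/m$. Writing $e_0(\beta)=(\beta-1)(H_\beta(p)-R)$, we have
\begin{equation}
 \Phi(\beta)=m\,e_0(\beta)-(\beta-1)\log\frac m4-\log\EE_{p_\beta^{\otimes m}}F^\beta .
\end{equation}
Choose an interval $I=[\beta_-,\beta_+]\subset(1,\infty)$, with $\alpha$ in its interior, on which $\|p_\beta-p_\alpha\|_1\le\lambda_0/2$. On $I$ we have $\EE_{p_\beta}g\ge\lambda_0/2$, so Jensen's inequality gives
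\begin{equation}
 (\lambda_0/2)^{2\beta}\le\EE_{p_\beta^{\otimes m}}F^\beta\le2^\beta .
\end{equation}
Moreover, $e_0''(\beta)=-\operatorname{Var}_{p_\beta}(\log p)<0$. There are thus constants $C_1,c_1>0$, depending only on $(p,R,\lambda_0)$, such that on $I$,
\begin{equation}
 \big|\Phi(\beta)-m\,e_0(\beta)+(\beta-1)\log m\big|\le C_1,\qquad e_0(\beta)\le\sE_0-c_1(\beta-\alpha)^2 .
\end{equation}
For $m\ge m_0(p,R,\lambda_0)$, these estimates imply that $\Phi(\beta_\pm)<\Phi(\alpha)$ and that
\begin{equation}
 \max_I\Phi\le m\sE_0-a\log m+C_1+\frac{(\log m)^2}{4c_1m}\le m\sE_0-a\log m+C_1+1 .
\end{equation}
Since $\log\|\Lambda\|_\diamond\le a\log m+\log\ve$, Proposition~\ref{prop:map} yields
\begin{equation}
 m\sE_+\le m\sE_0+\log\ve+C_1+1 .
\end{equation}
Fix $\ve=e^{-C_1-2}$, let $S'=\max\{S(\alpha,\ve),2m_0,6\}$, and take $m=\lceil S'/\gamma\rceil$. Because $\gamma\le2$, this $m$ meets all the requirements above and satisfies $m\le(S'+2)/\gamma$. We conclude that $\sE_+\le\sE_0-1/m\le\sE_0-\gamma/(S'+2)$.
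\end{proof}

\section{Side information of arbitrary strength}

Theorem~\ref{thm:main} separates the optimal exponent from the bounds in~\eqref{eq:known} when the leakage is weak and the marginal is biased. This section makes neither assumption.

\subsection{Linearly independent states}

\begin{theorem}[The min-entropy converse is not tight]\label{thm:generic}
Let $|\X|\ge2$, and suppose that the states $\rho_x$ are invertible and linearly independent. Then $\sE_+<\sE_\downarrow$ for every rate with $H_{\min}^\downarrow(X|E)<R<H(X|E)$.
\end{theorem}

The hypothesis holds on an open dense set of sources when $2\le|\X|\le(\dim E)^2$. It covers, for instance, a uniform bit seen through a binary symmetric channel with crossover probability in $(0,\frac12)$. The proof replaces the scalar square of Lemma~\ref{lem:square} by an operator-valued one.

\begin{proof}
For $\beta\ge1$, put $s=\frac{\beta-1}{2\beta}$ and
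\begin{equation}
 Y_x=\sigma^{-s}\sqrt{p(x)\rho_x},\qquad q(\beta)=\sum_x\|Y_x\|_{2\beta}^{2\beta},\qquad
 N_x(\beta)=\sigma^{-s}(Y_xY_x^\dagger)^{\beta-1}\sigma^{-s}.
\end{equation}
Then $\sE_\downarrow$ is the supremum of $e_\downarrow(\beta)=-\log q(\beta)-(\beta-1)R$. This function is concave and real analytic. By the assumption on $R$, it has positive slope at $\beta=1$ and tends to $-\infty$. It therefore has a unique maximiser $\beta_0>1$.

Pick two letters, labelled $0$ and $1$. The operator $N_x(\beta_0)$ determines $p(x)\rho_x$, so $D\coloneqq N_0(\beta_0)-N_1(\beta_0)$ is non-zero. Define
\begin{equation}
 G_0=D\big(p(0)\rho_0\big)^{-1},\qquad G_1=-D\big(p(1)\rho_1\big)^{-1},\qquad G_x=0\quad\text{otherwise}.
\end{equation}
Then $\sum_xp(x)G_x\rho_x=0$. The continuous function
\begin{equation}
 \mu(\beta)\coloneqq\sum_xp(x)\Tr N_x(\beta)G_x\rho_x=\Tr\big(N_0(\beta)-N_1(\beta)\big)D
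\end{equation}
is positive at $\beta_0$. It is thus positive on an interval $I=[\beta_-,\beta_+]\subset(1,\infty)$ with $\beta_0$ in its interior.

By linear independence, there are linear maps $\mathcal L_1,\mathcal L_2,\mathcal L_3$ that send each $\rho_x$ to $G_x\rho_x$, $\rho_xG_x^\dagger$, and $G_x\rho_xG_x^\dagger$, respectively. With a superscript denoting the tensor factor acted on, let
\begin{equation}
 \Lambda=\frac1{m^2}\Big(\sum_{i\ne i'}\mathcal L_1^{(i)}\mathcal L_2^{(i')}+\sum_i\mathcal L_3^{(i)}\Big),\qquad
 G_\bx=\frac1m\sum_iG_{x_i}^{(i)} .
\end{equation}
The norm $\|\Lambda\|_\diamond$ is bounded uniformly in $m$, and $\tau_\bx=p(\bx)\Lambda(\rho_\bx)=p(\bx)G_\bx\rho_\bx G_\bx^\dagger\ge0$. Since $\mathcal L_1(\sigma)=0$, only the terms containing $\mathcal L_3$ contribute to $\sum_\bx\tau_\bx=\Lambda(\sigma^{\otimes m})$. We may therefore take $\omega=\frac bm\sigma^{\otimes m}$, where $b>0$ is a constant with $\mathcal L_3(\sigma)\le b\sigma$.

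It remains to estimate
\begin{equation}
 Q\coloneqq\sum_\bx\wt Q_\beta(\tau_\bx\|\sigma^{\otimes m})=\sum_\bx\|\hat G_\bx Y_\bx\|_{2\beta}^{2\beta},
\end{equation}
where $Y_\bx=\bigotimes_iY_{x_i}$ and $\hat G_\bx=\frac1m\sum_i(\sigma^{-s}G_{x_i}\sigma^s)^{(i)}$. From above,
\begin{equation}
 Q\le q(\beta)^m\max_x\|\sigma^{-s}G_x\sigma^s\|_\infty^{2\beta}.
\end{equation}
From below, H\"older's inequality on the direct sum over $\bx$ gives
\begin{equation}
 \mu(\beta)\,q(\beta)^{m-1}=\sum_\bx\Tr Y_\bx^\dagger(Y_\bx Y_\bx^\dagger)^{\beta-1}\hat G_\bx Y_\bx
 \le q(\beta)^{m\frac{2\beta-1}{2\beta}}\,Q^{\frac1{2\beta}},
\end{equation}
so that $Q\ge q(\beta)^m(\mu(\beta)/q(\beta))^{2\beta}$. Uniformly on $I$, we thus have
\begin{equation}
 \Phi(\beta)=m\,e_\downarrow(\beta)-(\beta-1)\log m+O(1).
\end{equation}
For large $m$ this implies $\Phi(\beta_\pm)<\Phi(\beta_0)$. Proposition~\ref{prop:map} then gives $m\sE_+\le m\sE_\downarrow-(\beta_--1)\log m+O(1)$, and the right-hand side is eventually smaller than $m\sE_\downarrow$.
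\end{proof}

\begin{remark}
Without side information, trace distance and relative entropy have the same optimal exponent above the critical rate~\cite{Hayashi13,LYH}. Combined with~\cite[Theorem~3]{LYH}, Theorem~\ref{thm:generic} shows that for the sources it covers, the trace distance exponent is strictly the smaller one between their critical rate and $H(X|E)$.
\end{remark}

\subsection{Linearly dependent states}

A linear relation among the conditional states allows us to bias the bins in a way that the adversary cannot see. A superposition coding argument, combined with the weighted Schatten norm estimate underlying~\cite{Dupuis}, turns this into a gain over $\sE_\uparrow$.

\begin{proposition}[Improving on leftover hashing]\label{prop:dependent}
Let $0<R<H(X|E)$. Let the order $\beta\in(1,2]$ and the state $\omega$ be optimal in the definition of $\sE_\uparrow$, and put $q_x=\wt Q_\beta(p(x)\rho_x\|\omega)$. If a real function $v$ satisfies $\sum_xv(x)p(x)\rho_x=0$ and $\sum_xv(x)q_x\ne0$, then $\sE_->\sE_\uparrow$.
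\end{proposition}
\begin{proof}
Rescale $v$ so that $|v|\le1$. Let $q=\sum_xq_x$, $\mu=\sum_xv(x)q_x/q$, and $l=\lfloor n\min\{1,R\}\rfloor$. Give each label $u\in\{\pm1\}^l$ to $\lfloor M/2^l\rfloor$ bins, and give the label $u=0$ to the fewer than $2^l$ bins left over. Then
\begin{equation}
 w(z|\bx)=\frac1M\prod_{i\le l}\big(1+u_{z,i}\,v(x_i)\big)
\end{equation}
is a stochastic map with $\Delta(w)=0$. Draw the values $f(\bx)\sim w(\cdot|\bx)$ independently.

With $s=\frac{\beta-1}{2\beta}$, H\"older's inequality gives $\|Z\|_1\le\|(\omega^{\otimes n})^{-s}Z(\omega^{\otimes n})^{-s}\|_\beta$. For independent random matrices $Z_i$, symmetrisation and the Clarkson--McCarthy inequality~\cite{McCarthy} give $\EE\|\sum_i(Z_i-\EE Z_i)\|_\beta\le2(\sum_i\EE\|Z_i\|_\beta^\beta)^{1/\beta}$. Applying both to each bin,
\begin{equation}
 \EE\,\Delta(f)\le\sum_z\Big(\sum_\bx w(z|\bx)\prod_iq_{x_i}\Big)^{1/\beta}
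 \le M^{\frac{\beta-1}\beta}q^{\frac n\beta}\left[\Big(\frac{(1+\mu)^{1/\beta}+(1-\mu)^{1/\beta}}2\Big)^l+\frac{2^l}M\right].
\end{equation}
The prefactor is at most $2e^{-n\sE_\uparrow}$. The bracket decays exponentially, by strict concavity and because $\mu\ne0$.
\end{proof}

\section{Discussion}

For $4^*$-universal hashing, half-quadratic hypothesis testing determines the error up to a constant factor~\cite{RC}. For optimal hashing of a biased bit at admissible rates, we have shown that a test of the same kind determines the loss of exponent up to a constant factor. The test now involves a single copy of the source, and it is evaluated at the scale $\gamma$. The quantity $\gamma n$ is, up to constants, the order of the correlations that dominate our error bound, and $1/\gamma$ is the block length of the adversary's test in the converse.

Corollary~\ref{cor:noformula} restricts the form that a complete answer can take. The known exponents for random binning, for relative entropy, and for purified distance are all maxima of expressions built from R\'enyi entropies. Substituting another smooth family of conditional entropies into such a maximum cannot give the optimal error exponent under trace distance. Our results do not address the corresponding question for the strong converse exponent raised in~\cite{RC}.

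We have not determined the reliability function exactly. The constants in Theorem~\ref{thm:main} are far apart, and its lower bound improves on $\sE_\uparrow$ only for weak leakage. For alphabets with more than two letters, we do not know the order of the loss when the alignment tends to zero. Uniform marginals lie outside the scope of that theorem. For a uniform bit behind a binary symmetric channel, Theorem~\ref{thm:generic} rules out $\sE_\downarrow$ but leaves open whether $\sE_\uparrow$ is optimal at high rates. Finally, our hash function requires exact knowledge of $p$ and is defined by linear programs of exponential size. An efficient construction with the same guarantee would be of interest.

\end{document}
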